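# A short proof of the worst-case scenario theorem for minmax regret assembly line worker assignment and balancing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the assembly line worker assignment and balancing problem, task times depend on the worker and the cycle time is to be minimized. When the times vary independently within intervals, Pereira (2018) showed that the maximum absolute regret of a solution can be evaluated on one scenario per worker. This note proves that result with a single chain of three inequalities, using no auxiliary lemma, case distinction or intermediate scenario. The proof takes a most loaded worker of the solution in the original scenario and a most loaded worker of its competitor in the new scenario, which leaves only two sums to compare. We also show, with two tasks and two workers, that the midpoint scenario heuristic has no constant approximation ratio, even when the midpoint optimum is unique.

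*Keywords:* Line balancing; Interval data; Minmax regret; Worst-case scenario

## 1. Introduction

The pace of an assembly line is set by its most heavily loaded station, whose load is called the cycle time. When workers differ in speed and skills, both tasks and workers have to be allocated to the stations. Minimizing the cycle time for a fixed workforce is the type-2 assembly line worker assignment and balancing problem (ALWABP-2), see Miralles et al. (2007).

In its minmax regret version (MMR-ALWABP), each task time is only known to lie in an interval. A solution is judged by the largest amount by which its cycle time can exceed the optimum. The main theoretical result of Pereira (2018) reduces this maximization over a continuum of scenarios to one scenario per worker. In that scenario the worker performs their own tasks as slowly as possible, and every other time is at its lower bound. Our purpose is to give a simpler proof of this reduction.

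### 1.1. Related work

For a linear objective in binary variables, a worst-case scenario puts the elements of the solution at their upper bounds and all others at their lower bounds, see Aissi et al. (2009, Proposition 7). The reason is that elements shared by two solutions cancel in the difference of their costs. Becker et al. (2026) give a vertex reduction for general objectives that are affine in the uncertain data. Neither statement covers the cycle time, which is a maximum of sums.

Reductions to extreme scenarios are also known for bottleneck problems (Averbakh, 2000), the two-machine flow shop (Kouvelis et al., 2000) and the makespan on identical parallel machines (Xu et al., 2013). We cite these three works as antecedents and have not compared their proofs with ours. Our comparison is with the following arguments.

Pereira (2018) first shows that the difference between the cycle times of two solutions is maximized by an extreme scenario. The proof goes task by task, with cases according to whether the two workers performing the task are critical (most loaded) and whether they coincide. A second argument then gives the form of the scenario.

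Gao et al. (2020, Theorem 1) prove the corresponding result for unrelated machines with setup times, and theirs is the closest proof to ours. They compute the increase in the makespan of the given schedule, which uses the fact that its critical machine stays critical. They then bound the increase for a competing schedule by splitting the change on every machine into two sums, treating the critical machine separately.

Bachtler et al. (2020, Lemmas 2 and 3) give a short argument of the same kind for one machine with uncertain release dates. They prove a sensitivity lemma for the makespan and its optimal value, and then modify a worst-case scenario in two stages, first raising and then lowering release dates.

### 1.2. Contributions of this work

We prove the regret evaluation results of Pereira (2018), namely Lemmas 2 and 3 and Corollaries 1 and 2 of that paper, under the same assumptions and without invoking any earlier result. The statements and the candidate scenarios are Pereira's, and the cancellation step is the classical one from the linear case. The simplification lies in choosing the two critical workers in different scenarios. This removes both maxima before any task time is compared.

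We also revisit the other main result of that paper, the failure of the midpoint scenario heuristic (Lemma 4 there). The original example has three tasks and relies on a tie between midpoint optima. Ours has two tasks and no tie.

### 1.3. Paper outline

Section 2 sets out the deterministic problem. Section 3 introduces the intervals and contains the proofs. Section 4 concludes.

## 2. Problem description

Let $T$ be a finite set of tasks subject to precedence relations, and let $W$ be a finite set of workers, one per station. Let $E\subseteq W\times T$ consist of the pairs $(w,t)$ such that worker $w$ can perform task $t$.

A *solution* is a set $x\subseteq E$ with exactly one pair for each task, such that some ordering of the workers along the line respects the precedence relations. The set $\mathcal X$ of solutions is assumed to be nonempty. It is finite and does not depend on the task times. For $x\in\mathcal X$, we write $x_w$ for the set of pairs of $x$ whose worker is $w$.

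Given task times $p=(p_e)_{e\in E}$ and a set $A\subseteq E$, put $p(A)=\sum_{e\in A}p_e$. The *load* of worker $w$ is $p(x_w)$, and the *cycle time* is

$$c(x,p)=\max_{w\in W}p(x_w). \tag{1}$$

A worker attaining this maximum is *critical* for $x$ under $p$. The ALWABP-2 asks for a solution minimizing (1).

## 3. The minmax regret problem

### 3.1. Formulation and evaluation of the regret

Each pair $e\in E$ now has an interval $[p_e^-,p_e^+]$ of nonnegative times. A *scenario* is a point of $P=\prod_{e\in E}[p_e^-,p_e^+]$. It is *extreme* if every coordinate is an endpoint of its interval. The *regret* of $x$ under $p$ and the *maximum regret* of $x$ are

$$r(x,p)=\max_{y\in\mathcal X}\{c(x,p)-c(y,p)\},\qquad R(x)=\sup_{p\in P}r(x,p). \tag{2}$$

A scenario attaining $R(x)$ is a *worst-case scenario* of $x$. The MMR-ALWABP asks for a solution minimizing $R$.

Fix $x\in\mathcal X$. For each worker $w$, define the extreme scenario $p^w$ by

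$$p^w_e=\begin{cases}p_e^+ & \text{if } e\in x_w,\\ p_e^- & \text{otherwise.}\end{cases} \tag{3}$$

**Theorem 1.** *Let $x\in\mathcal X$ and $p\in P$, and let $w$ be critical for $x$ under $p$. Then*

$$c(x,p)-c(y,p)\le c(x,p^w)-c(y,p^w)\qquad\text{for every } y\in\mathcal X. \tag{4}$$

*Consequently, $r(x,p)\le r(x,p^w)$, and*

$$R(x)=\max_{u\in W}r(x,p^u). \tag{5}$$

**Proof.** Put $q=p^w$, $A=x_w$ and $B=y_v$, where $v$ is critical for $y$ **under $q$**. Then

$$c(x,p)-c(y,p)\;\le\;p(A)-p(B)\;\le\;q(A)-q(B)\;\le\;c(x,q)-c(y,q). \tag{6}$$

The outer inequalities hold because $c(x,p)=p(A)$, $c(y,q)=q(B)$, and no load exceeds the cycle time. The middle one holds because the pairs of $A\cap B$ cancel, while $q\ge p$ on $A\setminus B$ and $q\le p$ on $B\setminus A$.

This proves (4), and maximizing over $y$ gives $r(x,p)\le r(x,p^w)$. Since every scenario has a critical worker and every $p^u$ lies in $P$, (5) follows. □

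Note that the proof never determines how much a cycle time or the optimal value changes between $p$ and $q$. It therefore needs neither a sensitivity bound nor the fact that $w$ stays critical, and it examines only one worker of each solution.

The regret evaluation results of Pereira (2018) can now be read off.

**Corollary 1.** *Let $x\in\mathcal X$.*

*(a) For every $y\in\mathcal X$, the difference $c(x,p)-c(y,p)$ is maximized over $P$ by an extreme scenario.*

*(b) One of the extreme scenarios $p^w$ is a worst-case scenario of $x$. Any worker who is critical for $x$ in some worst-case scenario may be taken as $w$.*

*(c) Solving $|W|$ instances of the ALWABP-2 suffices to find $R(x)$ and a worst-case scenario.*

**Proof.** By (4), the best of the $|W|$ scenarios (3) maximizes the difference in (a). Part (b) follows from (5) and $r(x,p)\le r(x,p^w)$. For (c), compute $\min_{y\in\mathcal X}c(y,p^w)$ for each $w$, subtract it from $c(x,p^w)$, and keep the largest result. □

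Part (a) is Lemma 2 of Pereira (2018), part (b) contains Corollary 1 and Lemma 3 of that paper, and part (c) is its Corollary 2.

Note also that the proof is no less general than that of Gao et al. (2020). If loads include setup times that depend on the solution but not on the scenario, the same constant is added to the two middle expressions of (6), and the argument is unchanged.

### 3.2. The midpoint scenario as an approximation

The midpoint scenario heuristic returns an optimal ALWABP-2 solution for the times $(p_e^-+p_e^+)/2$. For linear objectives in binary variables, the same rule gives a 2-approximation of the minmax regret (Kasperski and Zieliński, 2006). For the cycle time, no way of breaking ties yields a constant ratio.

**Theorem 2.** *For every $\rho\ge1$, there is an MMR-ALWABP instance with two tasks, two workers and positive integer interval endpoints whose midpoint scenario has a unique optimal solution $x$, and*

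$$R(x)>\rho\min_{z\in\mathcal X}R(z).$$

**Proof.** Take an integer $k>\rho+1$. Let $W=T=\{1,2\}$ and $E=W\times T$, with no precedence relations and with times

$$p_{11}\in[k,3k],\qquad p_{22}=2k,\qquad p_{12}=p_{21}=2k+1.$$

The solution $x=\{(1,1),(2,2)\}$ has cycle time $\max\{p_{11},2k\}$, which ranges over $[2k,3k]$. The solution $y=\{(1,2),(2,1)\}$ always has cycle time $2k+1$. Giving both tasks to one worker is strictly worse than $y$ in every scenario.

At the midpoint, $x$ has cycle time $2k$ and is thus the unique optimum. However, $R(x)=3k-(2k+1)=k-1>\rho$, whereas $R(y)=(2k+1)-2k=1$. □

## 4. Conclusions

The worst-case scenario theorem for the MMR-ALWABP rests on two facts: a load never exceeds the cycle time, and common terms cancel in a difference of sums. Once the competitor's critical worker is chosen in the new scenario, these facts give the theorem through the chain (6).

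Precedence relations and worker incompatibilities play no part in the proof, so it remains valid under any further constraints that do not involve the task times. It does use the independence of the intervals and the absolute form of the regret, and we make no claim for other uncertainty sets or for relative regret.

## References

Aissi, H., Bazgan, C., Vanderpooten, D., 2009. Min-max and min-max regret versions of combinatorial optimization problems: a survey. Eur. J. Oper. Res. 197, 427–438.

Averbakh, I., 2000. Minmax regret solutions for minimax optimization problems with uncertainty. Oper. Res. Lett. 27, 57–65.

Bachtler, O., Krumke, S.O., Le, H.M., 2020. Robust single machine makespan scheduling with release date uncertainty. arXiv:2007.13453.

Becker, Y., Halffmann, P., Schöbel, A., 2026. Exact transformation of uncertainty sets for minmax regret robust optimization. arXiv:2612.05257.

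Gao, C., Wang, W., Shi, L., 2020. Robust optimization on unrelated parallel machine scheduling with setup times. arXiv:2010.11839.

Kasperski, A., Zieliński, P., 2006. An approximation algorithm for interval data minmax regret combinatorial optimization problems. Inf. Process. Lett. 97, 177–180.

Kouvelis, P., Daniels, R.L., Vairaktarakis, G., 2000. Robust scheduling of a two-machine flow shop with uncertain processing times. IIE Trans. 32, 421–432.

Miralles, C., García-Sabater, J., Andrés, C., Cardos, M., 2007. Advantages of assembly lines in sheltered work centres for disabled: a case study. Int. J. Prod. Econ. 110, 187–197.

Pereira, J., 2018. The robust (minmax regret) assembly line worker assignment and balancing problem. Comput. Oper. Res. 93, 27–40.

Xu, X., Cui, W., Lin, J., Qian, Y., 2013. Robust makespan minimisation in identical parallel machine scheduling problem with interval data. Int. J. Prod. Res. 51, 3532–3548.
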